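\documentclass[11pt,draftcls,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage{tikz}

\newcommand{\Cs}{\mathscr{C}}
\newcommand{\Cc}{\mathcal{C}}
\newcommand{\Xc}{\mathcal{X}}
\newcommand{\Csum}{C_{\mathrm{sum}}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Mm}{\mathsf{M}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\begin{document}
\sloppy
\title{Communication versus Computation: Exactly when the multiple access duality holds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Two senders use one pair of codebooks to serve two receivers. The first receiver computes an element-wise function $f$ of the codewords. The second decodes both codewords over a channel that depends on its inputs only through a function $g$. Zhu, Lim and Gastpar showed that the sum rate cannot exceed the sum capacity of the first channel if the codebooks satisfy a multi-letter entropy inequality. For finite alphabets and average error probability, we determine all pairs $(f,g)$ for which this conclusion holds for every code and all memoryless channels. The criterion involves only $2\times2$ subtables of $f$ and $g$. When it is met, the capacity region is that of the compound multiple access channel, and codes that compute $f$ above the sum capacity have error probability tending to one at the second receiver. When it is not met, we construct memoryless channels and codes that violate the duality. We also treat Gaussian channels with gains $(1,1)$ and signal-to-noise ratio above $3/2$ at a receiver that computes the sum, and gains $(1,c)$ at the other receiver. There the duality holds for all noise levels of the second receiver if and only if $c\in\{0,1\}$.
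\end{abstract}

\begin{IEEEkeywords}
Function computation, code duality, compound multiple access channel, linear hashing, strong converse.
\end{IEEEkeywords}

\section{Introduction}

\begin{figure}[!hbt]
\centering\footnotesize
\begin{tikzpicture}[b/.style={draw,minimum height=7mm},>=stealth]
\node (m1) at (0,1.3) {$M_1$}; \node (m2) at (0,0) {$M_2$};
\node[b] (e1) at (1.8,1.3) {Encoder 1}; \node[b] (e2) at (1.8,0) {Encoder 2};
\node[b] (w1) at (5,1.3) {$W_1$}; \node[b] (w2) at (5,0) {$W_2$};
\node[b] (d1) at (7.5,1.3) {Decoder 1}; \node[b] (d2) at (7.5,0) {Decoder 2};
\node (o1) at (10.2,1.3) {$f(X_1^n,X_2^n)$}; \node (o2) at (10.2,0) {$(X_1^n,X_2^n)$};
\draw[->] (m1)--(e1); \draw[->] (m2)--(e2);
\draw[->] (e1)--node[above]{$X_1^n$}(w1); \draw[->] (e2)--node[below]{$X_2^n$}(w2);
\draw[->] (e1.east)--(w2); \draw[->] (e2.east)--(w1);
\draw[->] (w1)--node[above]{$Y_1^n$}(d1); \draw[->] (w2)--node[below]{$Y_2^n$}(d2);
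\draw[->] (d1)--(o1); \draw[->] (d2)--(o2);
\end{tikzpicture}
\caption{One code serves a computing receiver and a multiple access receiver. The channel $W_2$ sees its inputs only through $g$.}
\label{fig:net}
\end{figure}

Consider the network of Fig.~\ref{fig:net}, in which two codewords pass through two memoryless multiple access channels (MACs). Decoder~1 needs only a function $f$ of the codewords, applied letter by letter. Decoder~2 needs the codewords themselves, and its channel depends on them only through a second function $g$. The senders cannot tailor their codebooks to one receiver without affecting the other.

If Decoder~1 were alone, structured codes could often serve it at a sum rate above the sum capacity of $W_1$. This gain goes back to K\"orner and Marton \cite{KM} in source coding, and it underlies computation coding \cite{NG07}, two-way relaying \cite{Wilson} and compute--forward \cite{NG11}. It arises because many codeword pairs give the same value of $f$. Zhu, Lim and Gastpar \cite{ZLG} showed that it can be incompatible with the task of Decoder~2. Their main theorem says that a sequence of codes computing $f$ above the sum capacity of $W_1$ is not decodable over $W_2$, provided that
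\begin{align}\label{eq:zlg}
H(g(X_1^n,X_2^n))\le H(f(X_1^n,X_2^n))\quad\text{as } n\to\infty .
\end{align}
Condition \eqref{eq:zlg} concerns the codebooks, and it is noted in \cite{ZLG} that it is hard to check. In all the channel coding examples given there, $g$ is a function of $f$.

In the opposite direction, particular networks are known in which one code does both jobs well. Examples are given in \cite[Prop.~1]{ZLG}, by Lim et al.\ \cite{Lim} using nested linear codes, and by Sen and Kim \cite{SK} using homologous codes. To our knowledge, the boundary between the two behaviors has not been determined. The result closest in spirit is the dichotomy of Han and Kobayashi \cite{HK}, which identifies the functions whose distributed compression always requires the Slepian--Wolf rates.

In this paper we find the boundary for finite alphabets and average error probability. We replace \eqref{eq:zlg} by a finite condition on $(f,g)$ that is necessary and sufficient for the duality to hold for all codes and channels. The condition covers pairs in which neither function determines the other. Under it we obtain the exact capacity region and a strong converse. For arbitrary pairs, we show that \eqref{eq:zlg} already confines the rates to the compound MAC region. The main work is the proof of necessity, which must turn a local defect of an arbitrary pair into a code that beats the sum capacity of a memoryless channel.

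Section~\ref{sec:dmc} states and proves the results for discrete channels. Section~\ref{sec:gauss} treats the Gaussian MAC, and Section~\ref{sec:disc} lists what remains open. Logarithms are to base $2$, and $H_2$ is the binary entropy function.

\section{A Characterization of the Duality}\label{sec:dmc}

We use the model of \cite{ZLG}. Alphabets are finite unless stated otherwise. The functions $f$ and $g$ are defined on $\Xc_1\times\Xc_2$ and act element-wise on sequences. A code of length $n$ and rates $(R_1,R_2)$ consists of codebooks $\Cc_k\subseteq\Xc_k^n$ of size $\lceil 2^{nR_k}\rceil$, $k=1,2$. The codewords $X_1^n,X_2^n$ are independent and uniform on them. We write $F^n=f(X_1^n,X_2^n)$ and $G^n=g(X_1^n,X_2^n)$.

\begin{definition}[Codes and channels]
A sequence of codes is a \emph{computation code} for $W_1$ if $F^n$ can be decoded from $Y_1^n$ with vanishing average error probability. It is a \emph{good} computation code if, in addition,
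\[
R_1+R_2>\Csum(W_1):=\max_{p(x_1)p(x_2)}I(X_1,X_2;Y_1).
\]
It is a \emph{multiple access code} for $W_2$ if $(X_1^n,X_2^n)$ can be decoded from $Y_2^n$ with vanishing average error probability. The channel $W_2$ is a \emph{$g$-MAC} if $W_2(\cdot|x_1,x_2)$ depends only on $g(x_1,x_2)$.
\end{definition}

We call a sequence of codes \emph{admissible} if it is both a computation code for $W_1$ and a multiple access code for $W_2$. The capacity region $\Cs_f(W_1,W_2)$ of the network is the closure of the set of rate pairs of admissible sequences.

If both receivers must decode both codewords, the network is a compound MAC. By Ahlswede's theorem \cite{A74}, its capacity region $\Cs(W_1,W_2)$ is the closure of the set of nonnegative pairs satisfying
\begin{align}\label{eq:compound}
R_1\le I(X_1;Y_j|X_2,Q),\quad R_2\le I(X_2;Y_j|X_1,Q),\quad R_1+R_2\le I(X_1,X_2;Y_j|Q)
\end{align}
for $j=1,2$ and a common pmf $p(q)p(x_1|q)p(x_2|q)$. Clearly $\Cs\subseteq\Cs_f$.

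The word ``aligned'' is used informally in \cite{ZLG}. We give it the following meaning.

\begin{definition}[Aligned pairs]\label{def:aligned}
A \emph{collision} is a quadruple $(a,b;a',b')$ with $f(a,b)=f(a',b')$. Consider the conditions
\begin{itemize}
\item[] (L) \ every collision with $a=a'$ or $b=b'$ satisfies $g(a,b)=g(a',b')$;
\item[] (A0) every collision satisfies $g(a,b)=g(a',b')$;
\item[] (A1) every collision satisfies $g(a,b)=g(a,b')$;
\item[] (A2) every collision satisfies $g(a,b)=g(a',b)$.
\end{itemize}
The pair $(f,g)$ is \emph{aligned} if (L) holds and at least one of (A0), (A1), (A2) holds.
\end{definition}

Note that a single rule must cover all collisions. Alignment can be tested by inspecting $|\Xc_1|^2|\Xc_2|^2$ quadruples.

\subsection{Main results}

\begin{theorem}[Characterization]\label{thm:main}
For functions $f,g$ on finite alphabets, the following are equivalent.
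\begin{itemize}
\item[(a)] The pair $(f,g)$ is aligned.
\item[(b)] $H(g(X_1^n,X_2^n))\le H(f(X_1^n,X_2^n))$ for every $n$ and all independent $X_1^n,X_2^n$.
\item[(c)] $\Cs_f(W_1,W_2)=\Cs(W_1,W_2)$ for every discrete memoryless MAC $W_1$ and every $g$-MAC $W_2$.
\item[(d)] For every discrete memoryless MAC $W_1$ and every $g$-MAC $W_2$, no good computation code for $W_1$ is a multiple access code for $W_2$.
\end{itemize}
\end{theorem}

\begin{remark}
Statement (d) is the conclusion of \cite[Thms.~1 and 2]{ZLG} with the hypothesis on the codebooks removed. So alignment is the weakest condition on $(f,g)$ under which that hypothesis can be dropped. When it fails, the counterexample has $Y_2=g(X_1,X_2)$. Its channel $W_1$ either has constant output, or is a modulo-two adder of one-bit labels of the inputs followed by erasures.
\end{remark}

For aligned pairs, the conflict is already present at each blocklength.

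\begin{theorem}[Strong duality]\label{thm:strong}
Let $(f,g)$ be aligned, on arbitrary alphabets, and let $W_2$ be a $g$-MAC. Fix a code of any length and decoders for it. Let $\epsilon_1,\epsilon_2$ be the average error probabilities of Decoders~1 and~2, and let $P_c$ be the probability that both are correct. Then $(X_1^n,X_2^n)$ can be decoded from $Y_1^n$ with success probability at least
\begin{align}\label{eq:oneshot}
\max\{1-\epsilon_1-\epsilon_2,\;P_c^2\}.
\end{align}
If the alphabets are finite, then $\epsilon_2\to1$ for every good computation code for $W_1$ and every choice of Decoder~2.
\end{theorem}

The next statement applies to all pairs. It contains the main theorem of \cite{ZLG}, since every point of $\Cs(W_1,W_2)$ has $R_1+R_2\le\Csum(W_1)$. Its proof is a small refinement of the argument given there.

\begin{theorem}[Arbitrary pairs]\label{thm:entropy}
Let the alphabets be finite and let $W_2$ be a $g$-MAC. If an admissible sequence of codes satisfies $\liminf_n\frac1n[H(G^n)-H(F^n)]\le0$, then $(R_1,R_2)\in\Cs(W_1,W_2)$.
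\end{theorem}

\subsection{Examples}

\begin{example}
Condition (A0) says that $g$ is a function of $f$, and it implies (L). This covers Examples~1--4 of \cite{ZLG}.
\end{example}

\begin{example}
Let $\Xc_1=\{0,1\}$, $\Xc_2=\{0,1,3\}$, $f=x_1+x_2$ and $g=x_1+\lfloor x_2/3\rfloor$. Neither function determines the other. The only nontrivial collisions are $(1,0;0,1)$ and its reverse. Conditions (L) and (A1) hold, so the pair is aligned.
\end{example}

\begin{example}
On $\{0,1\}^2$ let $f=x_1+x_2$, with real addition. The pair with $g=x_1x_2$ is aligned. The pair with $g=x_1(1-x_2)$ is not, because the collision $(1,0;0,1)$ violates all three rules. Thus the duality fails for the second pair, although its $g$ conveys at most one bit per channel use.
\end{example}

\begin{example}\label{ex:linear}
Over any field, let $f=x_1+x_2$ and $g=x_1+cx_2$. Condition (L) is trivial. The collision $(1,0;0,1)$ violates (A2), and it violates (A0) unless $c=1$ and (A1) unless $c=0$. In those two cases the rule holds for all collisions. So the pair is aligned exactly when $c\in\{0,1\}$.
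\end{example}

\subsection{Proofs}

The sufficiency of alignment rests on one counting inequality. A \emph{fiber} of a function is a set of all the points at which it takes a given value.

\begin{lemma}\label{lem:count}
Let $(f,g)$ be aligned, and let $X=(X_1^n,X_2^n)$ have independent components with finite supports. For $x$ in the support of $X$, put $\pi(x)=\mathbb P\{X=x\mid g(X)=g(x)\}$. Then every fiber $\Phi$ of $f$ in the support of $X$ satisfies
\[
\sum_{x\in\Phi}\pi(x)\le1 .
\]
Consequently $H(g(X))\le H(f(X))$.
\end{lemma}

\begin{IEEEproof}
Each condition in Definition~\ref{def:aligned} passes from letters to sequences, coordinate by coordinate. Under (A0), $\Phi$ lies in one fiber of $g$ and the claim is immediate. The other two cases are symmetric, so assume (L) and (A1).

Let $p_1,p_2$ be the laws of $X_1^n,X_2^n$. Put $A_b=\{a:(a,b)\in\Phi\}$ and $B=\{b:A_b\ne\emptyset\}$. Fix $(a,b)\in\Phi$, and take $a'\in A_b$ and $b'\in B$, say $(a'',b')\in\Phi$. By (L), $g(a,b)=g(a',b)$. By (A1), applied to the collision $(a',b;a'',b')$, we have $g(a',b)=g(a',b')$. Hence $g$ equals $g(a,b)$ on all of $A_b\times B$, and
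\[
\sum_{x\in\Phi}\pi(x)\le\sum_{b\in B}\sum_{a\in A_b}\frac{p_1(a)p_2(b)}{p_1(A_b)p_2(B)}=1 .
\]
Gibbs' inequality on each fiber now gives $H(X|f(X))\le\E[-\log\pi(X)]=H(X|g(X))$, which is the last claim.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:strong}]
Let $\nu(x)$ be the number of codeword pairs with the same value of $g$ as the pair $x$, so that $\pi(x)=1/\nu(x)$. Given $X=x$, let $s_j(x)$ be the probability that Decoder~$j$ is correct, and let $w(x)\le\min\{s_1(x),s_2(x)\}$ be the probability that both are. All pairs in a fiber of $g$ induce the same law of $Y_2^n$. So $s_2$ sums to at most one over each such fiber, which gives
\[
1-\epsilon_2=\E[s_2(X)]\le\E[1/\nu(X)],\qquad \E[s_2(X)\nu(X)]\le1 .
\]

The new decoder runs Decoder~1 and then outputs each pair $x$ in the decoded fiber of $f$ with probability $1/\nu(x)$. This is possible by Lemma~\ref{lem:count}; any remaining probability is assigned arbitrarily. Its success probability is at least $\E[s_1/\nu]$. Since $s_1/\nu\ge s_1+1/\nu-1$, this is at least $1-\epsilon_1-\epsilon_2$. By the Cauchy--Schwarz inequality,
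\[
P_c^2=(\E w)^2\le\E[w/\nu]\,\E[w\nu]\le\E[s_1/\nu]\,\E[s_2\nu]\le\E[s_1/\nu].
\]
This proves \eqref{eq:oneshot}.

The strong converse for the discrete memoryless MAC \cite{Dueck,A82} states that, at rates outside the capacity region, the average probability of correct decoding tends to zero. For a good computation code, \eqref{eq:oneshot} therefore forces $P_c\to0$. Hence $1-\epsilon_2\le P_c+\epsilon_1\to0$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:entropy}]
Let $X=(X_1^n,X_2^n)$. The Markov chain $X-G^n-Y_2^n$ and Fano's inequality give $H(X|G^n)\le H(X|Y_2^n)=o(n)$. Also $H(F^n|Y_1^n)=o(n)$. Thus
\[
H(X|Y_1^n)\le H(F^n|Y_1^n)+H(X|F^n)=H(F^n|Y_1^n)+H(X|G^n)+H(G^n)-H(F^n),
\]
which is at most $o(n)$ along a subsequence. Along it, for $j=1,2$,
\[
nR_1\le I(X_1^n;Y_j^n|X_2^n)+o(n)\le\sum_{i=1}^nI(X_{1i};Y_{ji}|X_{2i})+o(n),
\]
and similarly for $R_2$ and $R_1+R_2$. With $Q$ uniform on $\{1,\dots,n\}$, these are the inequalities \eqref{eq:compound} up to $o(1)$, with the same input law for both receivers. Since $\Cs(W_1,W_2)$ is closed, the claim follows.
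\end{IEEEproof}

For necessity we need a scheme that serves both decoders. The senders first transmit uncoded symbols and then send linear hashes of them. This is the systematic computation coding of Nazer and Gastpar \cite{NG07}, with K\"orner--Marton hashing \cite{KM}. At Decoder~2 we split the error events according to linear dependence, as is done in \cite{Lim}. We state the lemma so that it also covers the Gaussian channels of Section~\ref{sec:gauss}, which have power constraint $P$.

\begin{lemma}\label{lem:scheme}
Let $C>0$. Suppose that, for each $0<C'<C$, some sequence of codes of rates $(C'/2,C'/2)$ is decodable over both $W_1$ and $W_2$ with vanishing maximal error probability.

Let $(T,U_1,U_2)$ have a rational pmf $p(t)p(u_1|t)p(u_2|t)$ with finite support, where $U_1,U_2$ lie in a finite field $\mathbb F$. Let $X_k$ be a function of $(U_k,T)$ that is injective in $U_k$, with $\E X_k^2\le P$ in the Gaussian case, and let $Y_1,Y_2$ be the channel outputs. Suppose that $f(X_1,X_2)$ is a function of $(S,T)$, where $S=U_1+\sigma U_2$ for a fixed sign $\sigma$. If $\rho>0$ and $r\ge0$ satisfy
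\begin{align}
H(S|Y_1,T)&<\rho,\label{c1}\\
H(U_k|U_{3-k},Y_2,T)&<\rho+r &&(k=1,2),\label{c2}\\
H(U_1,U_2|U_1+\alpha U_2,Y_2,T)&<\rho+2r &&(\alpha\in\mathbb F\setminus\{0\}),\label{c3}\\
H(U_1,U_2|Y_2,T)&<2\rho+2r,\label{c4}\\
H(U_1,U_2|T)&>C+2\rho+2r,\label{c5}
\end{align}
then there is an admissible sequence of codes with $R_1+R_2>C$.
\end{lemma}

\begin{IEEEproof}
\emph{Encoding.} Let $n$ be a multiple of a common denominator of the pmf, and fix $t^n$ of type $p(t)$. The messages of sender $k$ are the sequences $u_k^n$ that have joint type $p(t,u_k)$ with $t^n$. There are $2^{nH(U_k|T)+O(\log n)}$ of them. Draw independent uniform matrices $\Mm_0,\Mm_1,\Mm_2$ over $\mathbb F$ with $n$ columns. The first has $\lceil n\rho/\log|\mathbb F|\rceil$ rows and the other two have $\lceil nr/\log|\mathbb F|\rceil$ rows.

In the first phase, sender $k$ transmits the $n$ letters determined by $(u_k^n,t^n)$. This makes the encoder injective and respects the power constraint. In the second phase, it sends $(\Mm_0u_k^n,\Mm_ku_k^n)$ with the assumed codes, in $2n(\rho+r)/C'+O(1)$ channel uses. Both receivers decode all four hashes with vanishing error probability, so we may treat the hashes as known. The sum rate tends to
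\[
\frac{C'\,H(U_1,U_2|T)}{C'+2\rho+2r},
\]
which exceeds $C$ for $C'$ close to $C$, by \eqref{c5}.

\emph{Tests.} Fix $\delta>0$ smaller than all the gaps in \eqref{c1}--\eqref{c4}. With each entropy $H(A|B,T)$ appearing there, associate the test
\[
\prod_{i=1}^np(a_i|b_i,t_i)\ge2^{-n(H(A|B,T)+\delta)} .
\]
For each $b^n$, at most $2^{n(H(A|B,T)+\delta)}$ sequences $a^n$ pass it.

Suppose first that the inputs were drawn from $\prod_ip(u_{1i}|t_i)p(u_{2i}|t_i)$. Then the true sequences would fail a test with exponentially small probability. This follows from the Chernoff bound, which applies because $\E[1/p(A|B,T)]$ is at most the alphabet size of $A$. The actual message law is this product law conditioned on an event of probability at least $n^{-O(1)}$. So the true sequences pass all tests with probability tending to one.

\emph{Decoder 1.} It knows $\Mm_0s^n=\Mm_0u_1^n+\sigma\Mm_0u_2^n$, and looks for the unique sequence that has this hash and passes the test for \eqref{c1}. A wrong sequence has the right hash with probability at most $2^{-n\rho}$, so the error probability vanishes. The sequence $s^n$ gives the values of $f$ in the first phase, and the hashes give them in the second.

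\emph{Decoder 2.} It looks for the unique pair that matches the four hashes and passes the tests for \eqref{c2}--\eqref{c4}. Let a wrong pair differ from the true one by $(d_1,d_2)$. There are three cases.
\begin{itemize}
\item One difference is zero. The pair matches the hashes with probability at most $2^{-n(\rho+r)}$. We count such pairs with the test for \eqref{c2}.
\item Both are nonzero and $d_1+\alpha d_2=0$ for some $\alpha$. The pair matches with probability at most $2^{-n(\rho+2r)}$. It has the true value of $u_1^n+\alpha u_2^n$, so we count such pairs with the test for \eqref{c3}.
\item The differences are linearly independent. Then $\Mm_0d_1$ and $\Mm_0d_2$ are independent and uniform, so the pair matches with probability at most $2^{-n(2\rho+2r)}$. We count such pairs with the test for \eqref{c4}.
\end{itemize}
In each case the union bound tends to zero.

Some choice of the matrices therefore makes the sum of the two error probabilities vanish. The remaining blocklengths are reached by padding with a fixed letter (zero in the Gaussian case). Exact codebook sizes, at slightly smaller rates, are obtained by taking independent random subcodebooks. This leaves the expected error probabilities unchanged.
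\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:main}]
Lemma~\ref{lem:count} gives (a)$\Rightarrow$(b). Theorem~\ref{thm:entropy} and the inclusion $\Cs\subseteq\Cs_f$ give (b)$\Rightarrow$(c). The sum-rate bound in \eqref{eq:compound} gives (c)$\Rightarrow$(d). It remains to assume that $(f,g)$ is not aligned and to disprove (d). Throughout, we take $Y_2=g(X_1,X_2)$.

Suppose that (L) fails. By symmetry we may assume $f(a,b)=f(a,b')$ and $g(a,b)\ne g(a,b')$. Let $W_1$ have constant output, and take $\Cc_1=\{(a,\dots,a)\}$ and $\Cc_2=\{b,b'\}^n$. This code is admissible and has sum rate $1>0=\Csum(W_1)$. From now on, (L) holds and (A0), (A1), (A2) all fail.

\emph{Step 1: two collisions.} Take a collision $(a,b;a',b')$ with $g(a,b)\ne g(a',b')$. The value $g(a,b')$ differs from at least one of these two. So either this collision violates (A1), or its reverse $(a',b';a,b)$ violates (A2). Reversal preserves the violation of (A0). Adding a witness for the remaining rule, we obtain collisions $(a_t^0,b_t^0;a_t^1,b_t^1)$, $t=1,2$, for which the tables $g_t(u_1,u_2)=g(a_t^{u_1},b_t^{u_2})$ satisfy
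\begin{align}\label{eq:tables}
g_1(0,0)\ne g_1(0,1),\qquad g_2(0,0)\ne g_2(1,0),\qquad g_t(0,0)\ne g_t(1,1)\ \text{for some }t .
\end{align}
The first inequality gives $b_1^0\ne b_1^1$, and together with (L) it gives $a_1^0\ne a_1^1$. In the same way, $a_2^0\ne a_2^1$ and $b_2^0\ne b_2^1$. For each $t$, the value $f(a_t^{u_1},b_t^{u_2})$ is a function of $u_1-u_2$.

\emph{Step 2: the channel.} A loopless graph with two edges is bipartite. So there are labelings $\chi_k:\Xc_k\to\{0,1\}$ with $\chi_1(a_t^0)\ne\chi_1(a_t^1)$ and $\chi_2(b_t^0)\ne\chi_2(b_t^1)$ for both $t$. Let $\varepsilon>0$ be a small rational number, and put
\[
\eta=H_2(\varepsilon)=\varepsilon\log(e/\varepsilon)+O(\varepsilon^2),\qquad \theta=\varepsilon^2\log(1/\varepsilon).
\]
All constants in $O(\cdot)$ below are absolute. As $\varepsilon\to0$, we have $\varepsilon^2\ll\theta\ll\varepsilon\ll\eta$. The channel $W_1$ outputs $\chi_1(x_1)\oplus\chi_2(x_2)$ with probability $1-\theta$, and an erasure otherwise. Its sum capacity is $C=1-\theta$.

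If sender~1 holds $a_1^0$ while sender~2 uses $\{b_1^0,b_1^1\}$, then receiver~1 sees a binary erasure channel of capacity $C$ and receiver~2 sees a noiseless channel. The same is true if sender~2 holds $b_2^0$ while sender~1 uses $\{a_2^0,a_2^1\}$. Time division therefore provides the codes assumed in Lemma~\ref{lem:scheme}.

\emph{Step 3: the inputs.} Let $T\in\{1,2\}$ and $U_1,U_2\in\{0,1\}\subset\mathbb F_3$. Put $X_1=a_T^{U_1}$, $X_2=b_T^{U_2}$ and $S=U_1-U_2$. Given $T=t$, let $U_t\sim\mathrm{Bern}(\varepsilon)$ and, independently, $U_{3-t}\sim\mathrm{Bern}(\frac12+\varepsilon)$.

Call table $t$ \emph{blind} if $g_t$ does not depend on $u_t$. Give a blind table weight $1$ and a table that is not blind weight $2$, and let $p(t)$ be proportional to the weights. Thus $\frac13\le p(t)\le\frac23$. We apply Lemma~\ref{lem:scheme} with
\[
r=0,\qquad \rho=\tfrac12\eta+\tfrac14\theta .
\]

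Two expansions are needed. For $x=O(\varepsilon)$ and $y=\frac12+O(\varepsilon)$,
\[
(x+y)H_2\Bigl(\frac{x}{x+y}\Bigr)=x\log\frac yx+(x+y)\log\Bigl(1+\frac xy\Bigr)=x\log\frac{ey}{x}+O(\varepsilon^2).
\]
For $x=\varepsilon(\frac12\pm\varepsilon)$ and $y=(1-\varepsilon)(\frac12\mp\varepsilon)$, we have $y/x=(1+O(\varepsilon))/\varepsilon$, and this expression equals $\frac12\eta\pm\theta+O(\varepsilon^2)$. With the upper signs, $x$ and $y$ are the probabilities of $(1,1)$ and $(0,0)$. With the lower signs, they are those of the other two points. Writing $D=U_1\oplus U_2$, we get, for each $t$,
\begin{align}
H(U_1,U_2|U_1-U_2,T=t)&=\tfrac12\eta+\theta+O(\varepsilon^2),\label{eq:plus}\\
H(U_1,U_2|U_1+U_2,T=t)=H(S|D,T=t)&=\tfrac12\eta-\theta+O(\varepsilon^2).\label{eq:minus}
\end{align}

\emph{Step 4: the five conditions.} Each of the following holds for sufficiently small $\varepsilon$.

Condition \eqref{c1}. Given $T$, an unerased output is equivalent to $D$, which is a function of $S$. By \eqref{eq:minus},
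\[
H(S|Y_1,T)=H(S|D,T)+\theta H(D|T)\le\tfrac12\eta+O(\varepsilon^2)<\rho .
\]

Condition \eqref{c2}. Condition on $T=t$. By \eqref{eq:tables}, $Y_2$ reveals $U_{3-t}$ when $U_t$ is known to be $0$. If table $t$ is blind, this gives
\[
H(U_t|U_{3-t},Y_2,T=t)=\eta,\qquad H(U_{3-t}|U_t,Y_2,T=t)=0 .
\]
If it is not blind, then $Y_2$ reveals $U_t$ for at least one value of $U_{3-t}$, so
\[
H(U_t|U_{3-t},Y_2,T=t)\le(\tfrac12+\varepsilon)\eta,\qquad H(U_{3-t}|U_t,Y_2,T=t)\le\varepsilon .
\]
Now average over $t$. If both tables are blind, both entropies in \eqref{c2} equal $\frac12\eta$. If exactly one is blind, both are at most $\frac13\eta+O(\varepsilon)$. If neither is blind, both are at most $\frac14\eta+O(\varepsilon)$. In all cases they are below $\rho$.

Condition \eqref{c3}. For $\alpha=1$ it follows from \eqref{eq:minus}. For $\alpha=-1$, the only ambiguity left by $U_1-U_2$ is between $(0,0)$ and $(1,1)$. By \eqref{eq:tables}, $Y_2$ removes it for at least one $t$. So \eqref{eq:plus} bounds the entropy by $\frac23(\frac12\eta+O(\theta))<\rho$.

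Condition \eqref{c4}. In each table, $g_t$ separates the two points with $u_t=0$, and each of them has probability $\frac12+O(\varepsilon)$. The event $\{Y_2=g_t(0,0)\}$ thus has conditional probability $\frac12+O(\varepsilon)$, and $H(Y_2|T)\ge1-O(\varepsilon^2)$. Also,
\begin{align}\label{eq:total}
H(U_1,U_2|T)=\eta+H_2(\tfrac12+\varepsilon)=1+\eta-O(\varepsilon^2).
\end{align}
Hence $H(U_1,U_2|Y_2,T)\le\eta+O(\varepsilon^2)<\eta+\frac12\theta=2\rho$.

Condition \eqref{c5}. This follows from \eqref{eq:total}, since $C+2\rho=1+\eta-\frac12\theta$.

Lemma~\ref{lem:scheme} now gives an admissible sequence of codes with $R_1+R_2>\Csum(W_1)$. So (d) fails.
\end{IEEEproof}

\section{The Gaussian MAC}\label{sec:gauss}

Let $f=x_1+x_2$, let each codeword have average power at most $P$, and let
\[
Y_1=x_1+x_2+Z_1,\qquad Y_2=x_1+cx_2+Z_2,\qquad Z_j\sim\mathcal N(0,N_j),
\]
with $c\in\mathbb R$. A computation code is good if its sum rate exceeds $C=\frac12\log(1+2P/N_1)$. Lattice codes are good when $P/N_1>3/2$ \cite{Wilson,NG11}, that is, when $C>1$. It is shown in \cite{ZLG} that the duality holds for $c=1$, and that for each integer $c\ge2$ it fails at some noise levels.

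\subsection{Arbitrary channel coefficients}

Theorem~\ref{thm:main} does not decide this case, because $W_1$ is now prescribed. Nevertheless, the answer agrees with Example~\ref{ex:linear}.

\begin{theorem}[Gaussian duality]\label{thm:gauss}
If $c\in\{0,1\}$, then for all $P,N_1,N_2>0$ no good computation code for $W_1$ is a multiple access code for $W_2$. If $c\notin\{0,1\}$ and $P/N_1>3/2$, then for every sufficiently small $N_2>0$ some good computation code for $W_1$ is a multiple access code for $W_2$.
\end{theorem}

Inputs close to Gaussian suffice for $c\ne-1$, as in the nested linear schemes of \cite{Lim,ZLG}. The delicate case is $c=-1$, where a symmetric input law gives the sum and the difference the same entropy. We break the symmetry modulo $3$. That differences have at least the entropy of sums for i.i.d.\ variables on $\mathbb Z/3\mathbb Z$ is due to Abbe, Li and Madiman \cite{ALM}. We verify directly the strict instance that we need.

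\begin{IEEEproof}
For $c\in\{0,1\}$ the pair is aligned. By Theorem~\ref{thm:strong}, an admissible sequence is then a multiple access code for $W_1$, so its sum rate is at most $C$. Now let $c\notin\{0,1\}$ and $C>1$.

\emph{Reduction.} Let $U_1,U_2$ be i.i.d., nonconstant and integer-valued, with finite support and rational probabilities. Put $X_k=\Delta(U_k-\E U_k)$, where $\Delta^2\Var(U_1)=P$, and put $\rho_0=H(U_1+U_2|Y_1)$. We claim that it suffices to arrange
\begin{align}\label{eq:goal}
2H(U_1)-2\rho_0>C,\qquad H(U_1+cU_2)-\rho_0>C .
\end{align}
Regard the $U_k$ as elements of a prime field so large that their sum in the field determines their integer sum, and let $T$ be constant. Choose
\[
\rho>\rho_0,\qquad 2r>\max\{0,\;2H(U_1)-H(U_1+cU_2)-\rho_0\}.
\]
Then \eqref{c1} holds. By \eqref{eq:goal}, so does \eqref{c5} if $\rho$ and $2r$ are close enough to these bounds.

As $N_2\to0$, the entropies in \eqref{c2} tend to zero, because $c\neq0$. Also, $H(U_1,U_2|Y_2)$ tends to $2H(U_1)-H(U_1+cU_2)<\rho+2r$. So \eqref{c2}--\eqref{c4} hold for small $N_2$. Finally, time division with power $2P$ achieves all symmetric rates below $C/2$ over $W_1$ with vanishing maximal error. The same codes work over $W_2$ when $N_2\le\min\{1,c^2\}N_1$, since receiver~2 can rescale and add noise. Lemma~\ref{lem:scheme} proves the claim.

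\emph{Tools.} If an integer variable $J$ can be estimated from $Y$ with mean square error $d$, then
\begin{align}\label{eq:maxent}
H(J|Y)\le\tfrac12\log\bigl(2\pi e(d+\tfrac1{12})\bigr).
\end{align}
To see this, add to $J$ an independent uniform variable on $[-\frac12,\frac12]$ and use the Gaussian maximum entropy bound. The best affine estimate of $U_1+U_2$ from $Y_1$ has mean square error $2\Var(U_1)2^{-2C}$.

Let $V_1,V_2$ be i.i.d.\ with law $\mathrm{Binomial}(4v,\frac12)-2v$, which has variance $v$. Put $L=\frac12\log(2\pi ev)$. As $v\to\infty$, the asymptotics of the binomial entropy \cite{JS} give $H(V_1)=L+o(1)$ and $H(V_1-V_2)=L+\frac12+o(1)$.

\emph{The case $c\ne-1$.} Take $U_k=V_k$. By \eqref{eq:maxent}, $\rho_0\le L+\frac12-C+o(1)$. Therefore
\[
2H(U_1)-2\rho_0\ge2C-1-o(1)>C
\]
for large $v$. If $c$ is irrational, then $H(U_1+cU_2)=2H(U_1)$, and the second inequality of \eqref{eq:goal} follows from the first.

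Otherwise write $c=p/q$ in lowest terms, so that $p^2+q^2\ge5$. Choose integers $\alpha,\beta$ with $q\beta-p\alpha=1$. The pair $(V_1,V_2)$ is equivalent to the pair $K=qV_1+pV_2$, $J=\alpha V_1+\beta V_2$. The best linear estimate of $J$ from $K$ has mean square error $v/(p^2+q^2)$. By \eqref{eq:maxent},
\[
H(U_1+cU_2)=2H(V_1)-H(J|K)\ge L+\tfrac12\log(p^2+q^2)-o(1).
\]
Thus $H(U_1+cU_2)-\rho_0\ge C+\frac12\log\frac52-o(1)>C$ for large $v$.

\emph{The case $c=-1$.} Take $U_k=3V_k+A_k$. Here $A_1,A_2$ are i.i.d., independent of $V_1,V_2$, and have law $(\frac13+a,\frac13-a,\frac13)$ on $\{0,1,2\}$, with $a\in(0,\frac13)$ rational. Let $B_\pm=(A_1\pm A_2)\bmod3$ and $\tau=3a^2$. Up to order, their laws are
\[
B_-:\ \tfrac13(1+2\tau,\,1-\tau,\,1-\tau),\qquad B_+:\ \tfrac13(1-2\tau,\,1+\tau,\,1+\tau).
\]
The difference $H(B_-)-H(B_+)$ vanishes at $\tau=0$. Its derivative in $\tau$ is $\frac23\log\frac{1-\tau^2}{1-4\tau^2}$, which is positive for $0<\tau<\frac12$. Hence $H(B_-)>H(B_+)$. Both $H(B_+)$ and $H(A_1)$ tend to $\log3$ as $a\to0$, so we may fix $a$ with $2(H(B_+)-H(A_1))<C-1$.

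Write $U_1+U_2=3J+B_+$. Since $\Var(U_1)=9v+O(1)$ and $B_+$ is bounded, $J$ can be estimated from $Y_1$ with mean square error $2v2^{-2C}(1+o(1))$. Thus
\[
\rho_0\le H(B_+)+L+\tfrac12-C+o(1).
\]
Next, $H(U_1)=H(A_1)+L+o(1)$. Moreover, $B_-$ is a function of $U_1-U_2$, so
\[
H(U_1-U_2)\ge H(B_-)+H(U_1-U_2|A_1,A_2)=H(B_-)+L+\tfrac12+o(1).
\]
Combining these estimates gives
\begin{align*}
2H(U_1)-2\rho_0&\ge2C-1-2(H(B_+)-H(A_1))-o(1),\\
H(U_1-U_2)-\rho_0&\ge C+H(B_-)-H(B_+)-o(1).
\end{align*}
Both right-hand sides exceed $C$ for large $v$, which proves \eqref{eq:goal}.
\end{IEEEproof}

\subsection{Sensitivity to the error criterion}

For $c=-1$, the failure of the duality depends on the use of average error. Suppose that Decoder~2 has maximal error probability below $\frac12$. Then distinct codeword pairs have distinct differences. They also have distinct sums, because
\[
x_1^n+x_2^n=\tilde x_1^n+\tilde x_2^n\quad\Longleftrightarrow\quad x_1^n-\tilde x_2^n=\tilde x_1^n-x_2^n .
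\]
So Decoder~1 recovers both codewords whenever it recovers their sum, and the sum rate is at most $C$. Thus for $c=-1$ the duality holds under maximal error at Decoder~2. By Theorem~\ref{thm:gauss}, it fails under average error when $P/N_1>3/2$ and $N_2$ is small.

\section{Discussions}\label{sec:disc}

For two senders, finite alphabets and average error, computation and multiple access conflict for all channels exactly when $(f,g)$ is aligned. In that case a single rule converts the collisions of $f$ into collisions of $g$. The computing receiver can then decode everything whenever both receivers do their jobs. In every other case, at most two collisions are needed to build a code that serves both receivers above the sum capacity of a suitable channel.

The excess rate in our general construction is small, and we have not determined the capacity region for pairs that are not aligned. We have also not settled the Gaussian case with $c\notin\{0,1\}$ and $P/N_1\le3/2$. Corresponding characterizations for three or more senders, for maximal error, and for the source coding duality of \cite{ZLG} are left open.

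\end{document}
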